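# An Optimal Reweighted Least-Squares Algorithm for Logistic and Penalized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton–Raphson, the Böhning–Lindsay algorithm, the Pólya-Gamma EM algorithm and its parameter-expanded version all fit a logistic regression by solving a sequence of weighted least-squares problems. In this article, we determine how many such problems are needed in the worst case. Suppose that the log-odds at the optimum are at most $B$ in absolute value. We give an algorithm whose average log-likelihood is within $O(B/T^2)$ of the maximum after $T$ solves, for every design matrix, every set of observation weights and every convex penalty. The bound involves neither the sample size nor the number of covariates, and the least-squares weights change only $O(\log T)$ times. It improves the $B^2/T^2$ guarantee of Nesterov acceleration, which we show is the limit for methods with fixed weights. We prove a matching lower bound of order $B/T^2$ for a class that contains Newton–Raphson, EM and their usual accelerations. We also show that the worst-case error of EM is $B/T$ up to a logarithm, and that parameter expansion cannot bring it below $B/T$. The upper bound holds for all convex Lipschitz losses, including nonsmooth ones.

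## 1 Introduction

Most algorithms for logistic regression repeat one operation, a weighted least-squares fit, and they differ mainly in the weights they use. Newton–Raphson uses the local curvature of the log-likelihood and can diverge. The minorization-maximization (MM) algorithm of Böhning and Lindsay (1988) uses constant weights and is monotone. The algorithm of Jaakkola and Jordan (2000) lies between the two. It is the EM algorithm for Pólya-Gamma data augmentation (Polson et al., 2013; Scott and Sun, 2013), and it is locally at least as fast as the MM algorithm (Durante and Rigon, 2019).

Henderson and Ouyang (2023) looked for a method that is fast and that stays reliable for any observation weights. Their parameter-expanded ECME (PX-ECME) algorithm multiplies each EM update by the best scalar, and it gave large gains in simulations. Their theory compares local rates. This leaves open how many iterations EM and PX-ECME need on an arbitrary data set, and how much any acceleration could save.

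In this article, we answer these questions in terms of the size $B$ of the fitted log-odds. Table 1 summarizes the results. The main one is that order $\sqrt{B/\varepsilon}$ least-squares solves are sufficient for accuracy $\varepsilon$, and that this many are necessary.

| Method | Worst-case error after $T$ solves | Source |
|---|---|---|
| EM | between $B/T$ and $(B\log B)/T$ | Proposition 1 |
| PX-ECME | at least $B/T$ | Proposition 1 |
| Best method with fixed weights | $B^2/T^2$ | Nesterov (1983), Theorem 2(b) |
| Best reweighting method (Algorithm 1) | $B/T^2$ | Theorems 1 and 2(a) |

*Table 1: Error in the average log-likelihood, up to absolute constants. Entries are truncated at one, and the lower bounds hold for $T\le e^{cB}$.*

To our knowledge, the best earlier count depending only on $B$ and $\varepsilon$ is $O(B/\sqrt\varepsilon)$, obtained by adding Nesterov's momentum to the MM algorithm. Other known counts are logarithmic in $1/\varepsilon$ but depend on the data in other ways. Interior-point methods use about $\sqrt n$ solves for $n$ observations (Nesterov and Nemirovskii, 1994). Width-reduced methods use about $n^{1/3}$ times a bound on the linear predictors (Adil et al., 2021). Ball acceleration uses about $R^{2/3}$, where $R$ is the Euclidean norm of the solution times the largest norm of a covariate vector (Carmon et al., 2020). One always has $B\le R$, and the ratio can be arbitrarily large. These methods remain preferable at very high accuracy.

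Section 2 reviews EM and PX-ECME and gives their worst-case rates. Section 3 describes the new algorithm and its rate of convergence, and Section 4 shows that this rate is optimal. Section 5 describes connections to other methods, and Section 6 is a short discussion. All proofs are in the appendices.

## 2 Review of EM and PX-ECME for Logistic Regression

We observe covariates $\mathbf x_i\in\mathbb R^p$, responses $y_i\in[0,1]$ and weights $s_i>0$ with $\sum_{i=1}^n s_i=1$. A binomial response is recorded as a proportion, with its number of trials absorbed into $s_i$. The matrix $\mathbf X$ has rows $\mathbf x_i^T$. The aim is to minimize the negative penalized log-likelihood

$$
F(\beta)=\sum_{i=1}^n s_i f_i(\mathbf x_i^T\beta)+P(\beta),\qquad f_i(t)=\log(1+e^t)-y_it, \tag{1}
$$

where $P:\mathbb R^p\to[0,\infty)$ is a convex penalty, possibly zero. The *error* of $\beta$ is $\mathcal E(\beta)=F(\beta)-\inf F$.

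A *solve* is the computation of a minimizer of

$$
\frac12\sum_{i=1}^n s_iw_i(\mathbf x_i^T\beta-r_i)^2+P(\beta) \tag{2}
$$

for given weights $w_i>0$ and working responses $r_i$. We assume that such minimizers exist, as they do for no penalty, the ridge, the lasso and the elastic net.

Let $\omega(t)=\tanh(t/2)/(2t)$, with $\omega(0)=1/4$. An EM iteration from $\beta^{(t)}$ is the solve with $w_i=\omega(\mathbf x_i^T\beta^{(t)})$ and $r_i=(y_i-\frac12)/w_i$. PX-ECME multiplies the result by the scalar that minimizes $F$.

**Proposition 1.** *Let $P=0$ and $\beta^{(0)}=0$.*

*(a) If $\|\mathbf X\beta^\circ\|_\infty\le B$ with $B\ge2$, then the EM iterates satisfy*
$$F(\beta^{(T)})-F(\beta^\circ)\le B(1+\log B)/T .$$

*(b) There are absolute constants $c,B_0>0$ with the following property. For $B\ge B_0$ and $1\le T\le e^{cB}$, there is a data set whose maximum likelihood estimate satisfies $\|\mathbf X\hat\beta\|_\infty\le B$, and on which both EM and PX-ECME have $\mathcal E(\beta^{(T)})\ge c\min(1,B/T)$.*

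The standard bound for the MM algorithm is of order $B^2/T$. Thus the Pólya-Gamma weights save nearly a factor of $B$, while momentum saves a factor of $T$. The algorithm of the next section obtains both savings.

## 3 An Accelerated Algorithm for Logistic and Penalized Logistic Regression

This section uses only the following property of the losses.

**Condition L.** Each $f_i:\mathbb R\to[0,\infty)$ is convex, and the open interval $I_i$ between its limiting slopes at $-\infty$ and $+\infty$ is nonempty and has length at most one.

The logistic loss satisfies Condition L with $I_i=(-y_i,1-y_i)$.

### 3.1 Likelihood Intervals and Their Weights

Fix one observation and drop its index. For $q\in I$ and $\mu>0$, define

$$
V_q(t)=f(t)-qt-\min_{t'}\{f(t')-qt'\},\qquad \{t:V_q(t)\le\mu\}=[z-a,\;z+a]. \tag{3}
$$

The function $V_q$ is convex and tends to infinity in both directions. The midpoint $z=z(q,\mu)$ and the half-width $a=a(q,\mu)>0$ are therefore well defined. For the logistic loss, (3) is the likelihood interval for the log-odds of a single observation with response $y+q$.

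**Lemma 1.** *For fixed $\mu$, the map $q\mapsto z(q,\mu)$ is continuous and nondecreasing from $I$ onto $\mathbb R$. Hence, for all $\xi>0$ and $r\in\mathbb R$, the equation $z(q,\mu)+\xi q=r$ has exactly one solution.*

Our algorithm gives each observation the weight $1/a$. For the logistic loss, $a/|z|\to1$ as $|z|\to\infty$, so this weight has the same $1/|z|$ tails as the Pólya-Gamma weight. By contrast, $1/a^2$ becomes proportional to the Newton–Raphson weight as $\mu\to0$. The reason for choosing the first power is the next lemma.

**Lemma 2.** *Let $q^*$ be a number for which $f(t)-q^*t$ is bounded below, and put $R(t)=f(t)-q^*t-\inf_{t'}\{f(t')-q^*t'\}$. For $q\in I$, $\mu>0$ and $u\in\mathbb R$, define*
$$m=(q-q^*)(z-u)+R(u)+\mu .$$
*Then $m\ge0$ and, for all $\delta\in\mathbb R$,*

$$
a|q-q^*|\le m,\qquad \frac{|z-u|}{a}\le1+\frac{2m}{\mu},\qquad R(z+\delta)\le2m+\frac{\delta^2}{4a}. \tag{4}
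$$

One should think of $u$ as the optimal linear predictor and $q^*$ as the optimal slope. The first two inequalities bound first powers of the distances to these unknown values. The distances are at most $1$ and, after clipping, $2B$. So the same inequalities bound the squared distances, with weights $a$ and $1/a$. These weighted squares are the quantities that govern a splitting method with weights $1/a$. The third inequality is a quadratic upper bound with the same weights, and it plays the role of the EM surrogate.

### 3.2 Description of the Algorithm

The algorithm runs in stages. Within a stage the weights are fixed, and a scalar calculation for each observation alternates with one solve. The intervals seen during a stage determine the weights for the next one.

---

**Algorithm 1** (Likelihood-interval reweighting). Products and ratios of $n$-vectors are taken componentwise.

1. Given $B>0$, set $w_i=1/B$ and $\tilde z_i=0$, and choose any $\tilde q_i\in I_i$. For the logistic loss, take $\tilde q_i=\frac12-y_i$.
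2. For $j=0,1,2,\dots$, carry out steps 3–6.
3. Set $\mu=B4^{-j}$, $\tau=2^j$, $N=9\cdot2^j$ and $r_0=\tilde z+\tau\tilde q/w$.
4. For $k=0,\dots,N-1$:
   - For each $i$, find the solution $q_{k,i}$ of $z_i(q,\mu)+\tau q/w_i=r_{k,i}$. Let $z_{k,i}$ and $a_{k,i}$ be the midpoint and half-width of its interval.
   - Compute
   $$\beta_k\in\arg\min_\beta\Big[\frac1{2\tau}\sum_{i=1}^n s_iw_i\big(\mathbf x_i^T\beta-2z_{k,i}+r_{k,i}\big)^2+P(\beta)\Big].$$
   - Set $r_{k+1}=r_k+2(\mathbf X\beta_k-z_k)$.
5. Set $\bar\beta_j=N^{-1}\sum_k\beta_k$, and report
   $$\beta^{(j)}=\sum_{l=0}^j8^l\bar\beta_l\Big/\sum_{l=0}^j8^l .$$
6. Replace $w$, $\tilde q$ and $\tilde z$ by
   $$w=\frac1N\sum_k\frac1{a_k},\qquad \tilde q=\frac{\sum_ka_kq_k}{\sum_ka_k},\qquad \tilde z=\frac{\sum_kz_k/a_k}{\sum_k1/a_k},$$
   and clip each component of $\tilde z$ to $[-B,B]$.

---

### 3.3 Rate of Convergence

**Theorem 1.** *Assume Condition L, and let $\beta^\circ$ be any vector with $\|\mathbf X\beta^\circ\|_\infty\le B$. For every $J\ge0$, Algorithm 1 computes $\beta^{(J)}$ with fewer than $18\cdot2^J$ solves and $J+1$ weight vectors, and*

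$$
\mathcal E(\beta^{(J)})\le16\big\{B\,4^{-J}+\mathcal E(\beta^\circ)\big\}.
$$

*In particular, for $0<\varepsilon\le B$, the error is at most $\varepsilon+16\,\mathcal E(\beta^\circ)$ after at most $144\sqrt{B/\varepsilon}$ solves.*

When $\beta^\circ$ is a minimizer, the error after $T$ solves is $O(B/T^2)$. With no penalty or a ridge penalty, each stage needs only one matrix factorization.

The value of $B$ need not be known. Given $\varepsilon$, run the algorithm to this accuracy with the guesses $\varepsilon,4\varepsilon,16\varepsilon,\dots$ in turn, and keep the best estimate found so far. The costs form a geometric series, so the conclusion of Theorem 1 holds within $576\sqrt{B/\varepsilon}$ solves. Keeping the best estimate also makes the reported likelihood monotone.

## 4 Lower Bounds for Reweighted Least-Squares Algorithms

Let $P=0$. A *reweighting method* performs solves (2), with results $\beta_1,\beta_2,\dots$, and after $T$ solves returns a vector in the span of $\beta_1,\dots,\beta_T$. Its weights and working responses may be chosen in any way, subject to one rule:

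> Two observations with the same $s_i$, the same $y_i$ and the same fitted values in all earlier solves receive the same weight and the same working response.

A *fixed-weight method* is a reweighting method in which all the $w_i$ are equal in each solve.

When started at zero, EM, PX-ECME and Newton–Raphson with any step lengths are reweighting methods. They remain so if one adds momentum, Anderson acceleration or an exact search over the span of earlier iterates. Algorithm 1 is also a reweighting method. The MM algorithm, with or without these additions, is a fixed-weight method.

**Theorem 2.** *There are absolute constants $c,B_0>0$ such that the following holds for $B\ge B_0$ and $1\le T\le e^{cB}$. For each of (a) and (b), there is a logistic regression data set with binary responses, equal weights and a unique maximum likelihood estimate satisfying $\|\mathbf X\hat\beta\|_\infty\le B$, on which:*

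*(a) every reweighting method has error at least $c\min(1,B/T^2)$ after $T$ solves;*

*(b) every fixed-weight method has error at least $c\min(1,B^2/T^2)$ after $T$ solves.*

Since $\mathcal E(0)\le\log2$, Theorems 1 and 2 show that the minimax error of reweighting methods is of order $\min(1,B/T^2)$ in this range. At a small fixed accuracy, order $\sqrt B$ solves are necessary and sufficient. With fixed weights the corresponding number is of order $B$.

## 5 Connections to Other Methods

### 5.1 Splitting and Interior-Point Methods

Step 4 of Algorithm 1 is the Peaceman–Rachford iteration (Lions and Mercier, 1979), with the derivative of each loss replaced by the curve of interval midpoints. The distance identity used in Step 1 of Appendix B is standard for this iteration. The midpoint curve acts like the central path of an interior-point method. Lin et al. (2021) run a splitting method along such a path, Giselsson and Boyd (2017) study the choice of metric, and Xiong and Freund (2024) rescale a first-order method by the barrier Hessian. The Hessian corresponds to the weights $1/a^2$. What is new here is the choice $1/a$, together with the proof that each stage produces suitable weights for the next.

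Reweighting has also been studied extensively for network flows and for $\ell_1$ and $\ell_\infty$ regression, where the counts typically contain a factor $n^{1/3}$ (Christiano et al., 2011; Ene and Vladu, 2019). Square-root counts resembling ours occur for unit-capacity flows. Lee et al. (2013) obtain one for approximate undirected flows, and Kathuria et al. (2020) obtain one using subproblems that are not least-squares problems. Our lower bounds use the chain technique of Nemirovski and Yudin (1983).

### 5.2 Nonsmooth Losses and Separable Data

Condition L covers the hinge loss and the check loss. Theorem 1 therefore gives the rate $B/T^2$ for support vector machines and quantile regression. For these problems, smoothing followed by acceleration gives $B/T$ (Nesterov, 2005).

Theorem 1 also applies when no maximum likelihood estimate exists. Suppose that the responses are binary, $\|\mathbf x_i\|\le1$, and $(2y_i-1)\mathbf x_i^T\theta\ge\gamma>0$ for some unit vector $\theta$. For $\varepsilon\le1/2$, take $P=0$, $B=\log(1/\varepsilon)/\gamma$ and $\beta^\circ=B\theta$. Then $\inf F=0$ and $\mathcal E(\beta^\circ)\le\varepsilon$. After at most

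$$144\sqrt{\log(1/\varepsilon)/(\gamma\varepsilon)}$$

solves, the loss is at most $17\varepsilon$. The misclassified observations then have total weight at most $17\varepsilon/\log2$. At fixed accuracy the count is of order $\gamma^{-1/2}$. This compares with $\gamma^{-1}$ for accelerated gradient methods (Long and Servedio, 2013) and $\gamma^{-2/3}$ for ball acceleration.

## 6 Discussion

We have shown that the worst-case cost of logistic regression by reweighted least squares is of order $\sqrt{B/\varepsilon}$. Up to a logarithm, this is the square root of the cost of EM. Neither the scalar expansion of PX-ECME nor momentum with fixed weights attains it.

The results have several limits. They count solves in exact arithmetic and treat one-dimensional root finding as free. The constants in Algorithm 1 were chosen to keep the proof short, and we report no numerical comparisons. On typical data, PX-ECME or Newton–Raphson may well be faster. Finally, Theorem 2 does not cover methods that assign weights by inspecting the rows of $\mathbf X$, for example through leverage scores. Whether such methods can improve on $\sqrt{B/\varepsilon}$ remains open.

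## Appendix A: Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Let $q<q'$, and let $t'$ minimize $V_{q'}$. The function $V_{q'}-V_q$ is affine and decreasing, and it is nonpositive at $t'$. Hence $V_{q'}\le V_q$ on $[t',\infty)$. The right endpoint of the interval for $q$ is therefore either less than $t'$ or inside the interval for $q'$. So the right endpoint is nondecreasing in $q$, and by symmetry so is the left endpoint.

The minimum in (3) is finite and concave in $q\in I$, so $V_q(t)$ is continuous in $q$. By convexity, $V_q<\mu$ in the interior of the interval and $V_q>\mu$ outside it. Both endpoints are therefore continuous in $q$.

Let $q_+=\sup I$. The slopes of $V_q$ are at most $q_+-q$, so $2a\ge\mu/(q_+-q)$. Since the left endpoint is nondecreasing, $z\to\infty$ as $q\uparrow q_+$. Similarly, $z\to-\infty$ as $q\downarrow\inf I$. ∎

**Proof of Lemma 2.** Put $d=q-q^*$. For every $t$,
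$$R(t)-R(u)=V_q(t)-V_q(u)+d(t-u).$$
Since $V_q(z\pm a)=\mu$, this gives

$$
R(z\pm a)=m-V_q(u)\pm ad. \tag{5}
$$

Both values are nonnegative, so $a|d|+V_q(u)\le m$. This proves that $m\ge0$ and gives the first inequality in (4).

The function $V_q$ rises from $0$ to $\mu$ within a distance $2a$ on either side of a minimizer. By convexity, $V_q(u)\ge\mu(|u-z|-a)/(2a)$. Together with $V_q(u)\le m$, this gives the second inequality.

By (5), $R(z\pm a)\le2m$, so $R\le2m$ on the whole interval. The number $q^*$ lies in the closure of $I$, so $R$ is 1-Lipschitz. Hence
$$R(z+\delta)\le2m+(|\delta|-a)_+\le2m+\delta^2/(4a).\qquad∎$$

## Appendix B: Proof of Theorem 1

For $n$-vectors, write $\langle v\rangle=\sum_is_iv_i$ and $\|v\|_w^2=\langle wv^2\rangle$. The losses and the penalty are finite, and $F\ge0$. By Fenchel's duality theorem (Rockafellar, 1970, Corollary 31.2.1), there is a vector $q^*$ such that

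$$
\inf F=\sum_is_i\inf_t\{f_i(t)-q_i^*t\}+\inf_\beta\{P(\beta)+\langle q^*\,\mathbf X\beta\rangle\},
$$

with all terms finite. Define $R_i$ from $q_i^*$ as in Lemma 2. Let $H(\beta)$ be $P(\beta)+\langle q^*\,\mathbf X\beta\rangle$ minus its infimum. The functions $R_i$ and $H$ are convex and nonnegative, and

$$
\mathcal E(\beta)=\langle R(\mathbf X\beta)\rangle+H(\beta). \tag{6}
$$

Put $u=\mathbf X\beta^\circ$, $G=\mathcal E(\beta^\circ)$, $\mu_j=B4^{-j}$ and $e_j=\mu_j+G$.

**Step 1: one stage.** Consider stage $j$, with weights $w$. Define

$$
D_k=\|r_k-u-\tau q^*/w\|_w^2,\qquad m_k=(q_k-q^*)(z_k-u)+R(u)+\mu_j .
$$

We have $r_k=z_k+\tau q_k/w$, and the working response is $r_k'=2z_k-r_k=z_k-\tau q_k/w$. Expanding the squares gives

$$
\|r_k'-u+\tau q^*/w\|_w^2=D_k-4\tau\langle(q_k-q^*)(z_k-u)\rangle. \tag{7}
$$

Let $A=\mathbf X\beta_k-u$ and $C=r'_k-\mathbf X\beta_k+\tau q^*/w$. The left side of (7) is $\|A+C\|_w^2$. Since $r_{k+1}=2\mathbf X\beta_k-r_k'$, we also have $D_{k+1}=\|A-C\|_w^2$. The optimality condition for $\beta_k$ implies
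$$\langle w(r_k'-\mathbf X\beta_k)(\mathbf X\beta_k-u)\rangle\ge\tau\{P(\beta_k)-P(\beta^\circ)\}.$$
Therefore $\langle wAC\rangle\ge\tau\{H(\beta_k)-H(\beta^\circ)\}$. Combining this with (7) and with $G=\langle R(u)\rangle+H(\beta^\circ)$, we obtain

$$
D_{k+1}\le D_k-4\tau\{\langle m_k\rangle+H(\beta_k)-e_j\}.
$$

Define
$$M_j=\frac1N\sum_k\{\langle m_k\rangle+H(\beta_k)\}\ge0,\qquad E_j=\frac{D_0}{4\tau N}.$$
Summing over $k$ gives

$$
M_j+\frac{D_N}{4\tau N}\le E_j+e_j. \tag{8}
$$

**Step 2: the new weights.** We show by induction that $E_j\le e_j$.

In stage $0$ we have $w=1/B$, $\tau=1$, $|u_i|\le B$ and $|\tilde q_i-q_i^*|\le1$. Hence $D_0\le4B$ and $E_0\le B/9\le e_0$.

Suppose that $E_j\le e_j$, so that $M_j\le2e_j$ by (8). Let $w^+$, $\tilde z$ and $\tilde q$ be the vectors computed at the end of stage $j$. Clipping does not increase $|\tilde z_i-u_i|$, and it makes this distance at most $2B$. The second inequality in (4) gives

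$$
\|\tilde z-u\|_{w^+}^2\le2B\Big\langle\frac1N\sum_k\frac{|z_k-u|}{a_k}\Big\rangle\le2B\Big(1+\frac{2M_j}{\mu_j}\Big).
$$

The harmonic mean $1/w^+$ of the $a_k$ is at most their arithmetic mean, and $|\tilde q_i-q_i^*|\le1$. The first inequality in (4) gives

$$
\Big\|\frac{\tilde q-q^*}{w^+}\Big\|_{w^+}^2\le\Big\langle|\tilde q-q^*|\,\frac1N\sum_ka_k\Big\rangle\le\Big\langle\frac1N\sum_ka_k|q_k-q^*|\Big\rangle\le M_j .
$$

Stage $j+1$ has $\tau^2=4^{j+1}$ and $4\tau N=36\cdot4^{j+1}$. Using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$, we find

$$
E_{j+1}\le\frac{4B(1+2M_j/\mu_j)+2\cdot4^{j+1}M_j}{36\cdot4^{j+1}}=\frac{\mu_j+4M_j}{36}\le\frac{e_j}4\le e_{j+1}.
$$

This completes the induction. By (8), every stage satisfies

$$
M_j\le2e_j,\qquad D_0\le4\tau Ne_j,\qquad D_N\le8\tau Ne_j. \tag{9}
$$

**Step 3: the reported estimate.** Let $w^{(j)}$ be the weights used in stage $j$. Put $\bar z_j=N^{-1}\sum_kz_k$ and $\delta_j=\mathbf X\bar\beta_j-\bar z_j$. The update of $r_k$ telescopes to $\delta_j=(r_N-r_0)/(2N)$. By (9),

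$$
\|\delta_j\|_{w^{(j)}}^2\le\frac{2D_N+2D_0}{4N^2}\le\frac23e_j. \tag{10}
$$

Convexity and the third inequality in (4) show that, for every $\delta\in\mathbb R^n$,

$$
\langle R(\bar z_j+\delta)\rangle+H(\bar\beta_j)\le2M_j+\frac14\|\delta\|^2_{w^{(j+1)}}\le4e_j+\frac14\|\delta\|^2_{w^{(j+1)}}. \tag{11}
$$

The norm in (11) is the one in which (10) controls $\delta_{j+1}$. We therefore attach the discrepancy of each stage to the stage before it. Let $\theta_j=8^j/\sum_{l=0}^J8^l$ and set $\delta_{J+1}=0$. Then

$$
\mathbf X\beta^{(J)}=\theta_0\delta_0+\sum_{j=0}^J\theta_j(\bar z_j+8\delta_{j+1}).
$$

Each $R_i$ is 1-Lipschitz, and (10) gives $\langle|\delta_0|\rangle\le(2Be_0/3)^{1/2}\le e_0$. By (6), convexity, (10) and (11),

$$
\mathcal E(\beta^{(J)})\le\theta_0e_0+\sum_{j=0}^J\theta_j\Big(4e_j+\frac{32}3e_{j+1}\Big).
$$

Finally, $\theta_0\mu_0\le B4^{-J}$, $\sum_j\theta_j\mu_j\le2B4^{-J}$ and $\mu_{j+1}=\mu_j/4$. The right side is thus at most $\frac{43}3B4^{-J}+\frac{47}3G$.

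The number of solves is $9(2^{J+1}-1)$. For the last assertion, take the least $J$ with $4^J\ge16B/\varepsilon$. It satisfies $2^J<8\sqrt{B/\varepsilon}$. ∎

## Appendix C: Proof of Theorem 2

Put $b=B/4$. The coefficient vector is $\beta=(\alpha,v_1,\dots,v_K)$, and we write $v_{K+1}=0$. We describe each observation by its linear predictor.

Both data sets contain $3h$ *anchor* observations with predictor $(\alpha/b)\log2$, of which $2h$ have response $1$ and $h$ have response $0$. Their total loss is smallest at $\alpha=b$. By Pinsker's inequality, it exceeds this minimum by at least $3h/100$ when $|\alpha-b|\ge b/2$.

Every other observation has response $1$, so its loss is $\ell(t)=\log(1+e^{-t})\ge\max(0,-t)$. In both parts we compare with the point $\beta^\dagger$ given by
$$\alpha=b,\qquad v_j=\frac{b(K+1-j)}{4K}.$$
The sample size will be polynomial in $T$ and $b$. Taking $c$ small and $B_0$ large, we may therefore assume that $ne^{-b/8}\le1/n$.

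**Part (a).** Let $K=8T$, $L=16T$ and $h=L^3$. Besides the anchors, include:

- $L$ copies of $v_1-\alpha/8$;
- for each $j\le K$ and each sign, $L^2$ copies of $\alpha\pm(v_j+v_{j+1})$;
- for each $j\le K$ and each sign, one copy of $\alpha\pm L(v_j-v_{j+1})$.

Then $n\le5L^3$, and $\mathbf X$ has full column rank. Let $\Lambda\ge0$ be the total loss minus the minimal anchor loss, so that $\mathcal E=(\Lambda-\inf\Lambda)/n$.

*The maximum likelihood estimate.* At $\beta^\dagger$, every predictor other than the anchors is at least $b/8$. Hence $\Lambda(\beta^\dagger)\le1/n$. On the set $\{\Lambda\le1/n\}$ we have $|\alpha-b|<b/2$, and all those predictors are positive. Consequently $|v_j+v_{j+1}|<\alpha$ and $L|v_j-v_{j+1}|<\alpha$, so $\|\mathbf X\beta\|_\infty\le3b$. This set is compact and contains the unique minimizer.

*Each solve reaches one new coordinate.* We show by induction that the result of the $t$th solve has $v_j=0$ for $j>t$. Suppose this holds for the first $t\ge0$ solves. All observations of the last two types with $j>t$ have so far had fitted values equal to $\alpha$. They therefore receive a common weight $w$ and working response $r$. Their contribution to (2) is a function of $\alpha$ plus

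$$
wL^2\sum_{j>t}\{(v_j+v_{j+1})^2+(v_j-v_{j+1})^2\}=2wL^2\sum_{j>t}(v_j^2+v_{j+1}^2). \tag{12}
$$

The remaining observations involve only $\alpha,v_1,\dots,v_{t+1}$. The next minimizer thus has $v_j=0$ for $j>t+1$.

*The error.* The output after $T$ solves has $v_{T+1}=0$. If $\alpha\le b/2$, then $\Lambda\ge3L^3/100$. Otherwise, $\ell(t)\ge-t$ gives

$$
\Lambda\ge L\Big(\frac\alpha8-v_1\Big)+\sum_{j=1}^T\{L(v_j-v_{j+1})-\alpha\}=T\alpha\ge\frac{Tb}2 .
$$

Subtracting $1/n$ and dividing by $n\le5(16T)^3$ proves (a).

**Part (b).** Replacing $T$ by $\max(T,\lceil b\rceil)$, we may assume that $T\ge b$. Let $K=h=80T$. Besides the anchors, include $K$ copies of $v_1-\alpha/8$. For each $j\le K$ and each sign, include also the two observations
$$\alpha\pm(v_j+v_{j+1})\qquad\text{and}\qquad\pm(v_j-v_{j+1}).$$
Then $n=8K$, and $\mathbf X$ has full column rank.

A pair with predictors $\pm d$ has loss $2\log2+g(d)$, where $g(d)=2\log\cosh(d/2)$. We have $|d|-2\log2\le g(d)\le d^2/4$ for all $d$, and $g(d)\ge d^2/5$ for $|d|\le1$. Let $\Lambda\ge0$ be the total loss minus the minimal anchor loss and minus $2K\log2$. Then

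$$
\Lambda(\beta^\dagger)\le\frac{b^2}{64K}+\frac1n\le\frac{b^2}{2560\,T}.
$$

On the corresponding sublevel set, $|\alpha-b|<b/2$, $|v_j+v_{j+1}|\le2b$ and $|v_j-v_{j+1}|\le b$. So the minimizer exists, is unique, and satisfies $\|\mathbf X\hat\beta\|_\infty\le4b$.

Now all the weights are equal. Under the same induction hypothesis as before, the two members of each pair with $j>t$ have the same working response. Hence (12) holds with $L=1$, and the output again has $v_{T+1}=0$.

If $\alpha\le b/2$, then $\Lambda\ge3K/100$. If $v_1\le\alpha/8$, then $\Lambda\ge K\log2$. In the remaining case $v_1\ge b/16$, and Jensen's inequality gives

$$
\Lambda\ge\sum_{j=1}^Tg(v_j-v_{j+1})\ge T\,g\Big(\frac b{16T}\Big)\ge\frac{b^2}{1280\,T}.
$$

Since $b\le T$, the last of these three bounds is the smallest. Therefore $\mathcal E\ge b^2/(2560\,Tn)$ with $n=640\,T$, which proves (b). ∎

## Appendix D: Proof of Proposition 1

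**Part (a).** Write $f_i(t)=\phi(t)-(y_i-\frac12)t$, where $\phi(t)=\log\{2\cosh(t/2)\}$ and $\phi'(t)=t\omega(t)$. The bound of Jaakkola and Jordan (2000) states that

$$
\phi(z+\Delta)\le\phi(z)+\phi'(z)\Delta+\tfrac12\omega(z)\Delta^2. \tag{13}
$$

Let $u=\mathbf X\beta^\circ$, $z=\mathbf X\beta^{(t)}$, $\Delta=\mathbf X\beta^{(t+1)}-z$ and $F_t=F(\beta^{(t)})$. By (13), $F_t-F_{t+1}\ge\frac12\langle\omega(z)\Delta^2\rangle$. Define
$$\psi_i(x)=\int_{u_i}^x\omega(v)(v-u_i)\,dv\ge0 .$$
Convexity and the normal equations of the EM step give

$$
F_t-F(\beta^\circ)\le\langle f'(z)(z-u)\rangle=-\langle\omega(z)\Delta(z-u)\rangle=-\langle\psi'(z)\Delta\rangle .
$$

The function $1/\omega(v)=2v\coth(v/2)$ is 2-Lipschitz, and $\omega\le1/4$. Hence $|\omega(v)-\omega(z_i)|\le\frac12\omega(z_i)|v-z_i|$. Since $\psi_i'=\phi'-u_i\omega$, this bound and (13) give

$$
\psi(z+\Delta)-\psi(z)-\psi'(z)\Delta\le\Big(\frac12+\frac B4\Big)\omega(z)\Delta^2 .
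$$

With $\Psi_t=\langle\psi(\mathbf X\beta^{(t)})\rangle$, it follows that

$$
F_t-F(\beta^\circ)\le\Psi_t-\Psi_{t+1}+(1+B/2)(F_t-F_{t+1}).
$$

We have $F_0=\log2$ and $F\ge0$. Because $\omega(v)\le\min\{1/4,1/(2v)\}$ for $v>0$, we also have $\Psi_0\le B\int_0^B\omega\le\frac B2\{1+\log(B/2)\}$. Summing over $t<T$ and using monotonicity gives

$$
T\{F_T-F(\beta^\circ)\}\le\frac B2(1+\log B)+\log2\le B(1+\log B).
$$

**Part (b).** Let $\pi(t)=1/(1+e^{-t})$, $b=B/3$ and $\sigma=\min\{1,b/(3T)\}$. Take $p=2$ and four observations, with

- predictors $\beta_1,\ \beta_2,\ \beta_1/b,\ \beta_2/b$;
- responses $1,\ 1,\ \pi(1),\ \pi(2)$;
- weights proportional to $1,\ 1,\ \sigma,\ \sigma$.

The problem separates over the two coordinates. For $c$ small and $B_0$ large, each partial derivative of $F$ is negative at $0$ and positive at $3b$. Hence $\|\mathbf X\hat\beta\|_\infty\le B$.

The EM update is

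$$
\beta_j^+=\frac{\frac12+(\sigma/b)\{\pi(j)-\frac12\}}{W(\beta_j)},\qquad W(x)=\omega(x)+\frac{\sigma}{b^2}\,\omega(x/b).
$$

The function $W$ is even. On $(0,\infty)$ it is decreasing, while $xW(x)$ is increasing. Therefore $|\log\{W(x)/W(x')\}|\le|\log(x/x')|$ whenever $xx'>0$. The two numerators differ by a factor of at most $e^{\sigma/b}$, and a rescaling does not change the ratio of the coordinates.

By induction, under either algorithm $\beta^{(T)}$ is a scalar multiple of a positive vector whose coordinates have ratio at most $e^{T\sigma/b}<3/2$. It follows that $|\beta_j^{(T)}/b-j|\ge1/5$ for some $j\in\{1,2\}$. The loss of the corresponding observation exceeds its minimum by an absolute constant $c_1>0$. Comparing with the point $(b,2b)$ gives

$$
\mathcal E(\beta^{(T)})\ge\frac{c_1\sigma-2e^{-b}}{2+2\sigma}\ge c\min(1,B/T).\qquad∎
$$
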